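# Minimum Cost SDN Routing Under a Reconfiguration Budget: A Short Proof of Near-Optimality

Claude

*Autonomous unpublished manuscript*

***Abstract*— A software-defined network (SDN) controller that keeps re-optimizing its routing must decide when a better solution is worth a reconfiguration. For i.i.d. demand changes of finite variance and a geometrically decaying optimality gap, Destounis *et al.* proposed a Renewal Policy (RP) with a parameter $V$. They showed that, given $\epsilon$-optimal decisions in each frame, RP meets the reconfiguration budget and comes within $(B+\epsilon)/V$ of the best feasible policy that reconfigures after every demand change. Their proof rounds small gaps to zero and sums a Lyapunov drift over return cycles of the gap. We give a shorter proof, in which a correction to the Lyapunov function reduces both claims to one inequality over one frame. It yields a finite constant for every positive rounding threshold, and this constant is at most $B$ when the threshold is below an explicit level. With a different correction, the same inequality gives an $O(1/V)$ bound without rounding.**

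***Index Terms*— Drift-plus-penalty, network optimization, Poisson equation, software defined networking.**

## I. Introduction

SOFTWARE-DEFINED networks let a central controller improve the routing while traffic flows. Applying every improvement would disturb the network too often, so the operator limits the reconfiguration frequency. Destounis *et al.* [1] study how to spend this budget. Their Renewal Policy (RP) cuts time into frames at demand changes, prices reconfigurations with a virtual queue, and solves a small control problem in each frame. Their main result [1, Th. 6] states that RP is feasible and near-optimal among policies that reconfigure after each change.

The obstacle in the analysis is that the solver's optimality gap carries over between frames, so it is correlated with the price. The proof in [1] handles this in four stages. It establishes irreducibility and aperiodicity, extracts an optimal policy from the theory of constrained Markov decision processes, bounds second moments of return times through geometric ergodicity, and sums the drift over a random number of frames. This raises the question of *whether the drift over a single frame is enough, as it is for independent frames.*

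We show that it is. The optimal value of a frame is Lipschitz in the price, and the price moves by at most one unit per slot. Adding a solution of the Poisson equation for this value to the quadratic Lyapunov function therefore removes the correlation, at a cost independent of $V$. The correction needs only a mean hitting time, and weak duality replaces the optimal policy. These devices are classical, and Section VI credits them.

Second moments of return times enter only when we compare our constant with that of [1]. The comparison needs a small rounding threshold, which [1] assumes and we quantify in (2). Section V, on which the main proof does not depend, removes the rounding altogether.

## II. System Model

We use the model of [1]. In slot $t=0,1,\dots$ there are $A(t)$ demand changes. The $A(t)$ are i.i.d. nonnegative integers of finite variance, with
$$p=\mathbb P\{A(t)>0\}\in(0,1),\qquad \beta=1-p .$$
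Each change adds $e>0$ to the optimality gap, and each solver iteration multiplies the gap by $a=1-\rho\in(0,1)$. From a given $Q(0)\ge0$, the gap evolves as
$$Q(t+1)=\langle aQ(t)+eA(t)\rangle. \tag{1}$$
The brackets express the convention of [1, Assumption 2] that tiny gaps count as zero.

*Assumption 1 (Rounding):* For some $q_\epsilon>0$, we have $\langle z\rangle=0$ if $z\le q_\epsilon$, and $\langle z\rangle=z$ otherwise.

In [1] the threshold is required to be small, but no level is specified. We call it *small* if
$$q_\epsilon<e\,a^{\ell}\quad\text{for some integer }\ell\ge1\text{ with }\beta^{\ell}\le p. \tag{2}$$
All sufficiently low thresholds qualify. For $p\ge1/2$ the condition is just $q_\epsilon<ae$.

## III. Control Problem Formulation

The control $u(t)\in\{0,1\}$ indicates a reconfiguration. A policy chooses it from $A(0),\dots,A(t-1)$ and independent randomization. Improvements that have been computed but not applied accumulate, from a given $S(0)\ge0$, in the surcharge
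$$S(t)=\big(S(t-1)+\rho Q(t-1)\big)\big(1-u(t)\big). \tag{3}$$
For a process $Y$, write $\overline Y=\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb E\{Y(s)\}$. Let $h\le1$ be the budget, called $h_{max}$ in [1].

*Problem $\mathcal P$ (Least Surcharge Within the Budget):*
$$\min\ \overline S\qquad\text{s.t.}\quad \overline u\le h. \tag{4}$$
A policy is *feasible* if it satisfies the constraint in (4).

## IV. Control Policy With Renewals

*Policy Constraint 2 (Forced Reconfigurations):* The class $\Pi_c$ consists of the policies with $u(t)=1$ whenever $A(t-2)>0$.

As in [1], we assume $p<h$, so the policy that reconfigures only when forced is feasible. Let $\overline S^*$ be the infimum of $\overline S$ over the feasible policies in $\Pi_c$.

Let $t_0<t_1<\cdots$ be the forced slots. Frame $n$ consists of the slots $t_n+1,\dots,t_{n+1}$. Denote its length by $T_n$, its total surcharge by $C_n$, and its number of reconfigurations by $R_n$. Put
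$$X_n=Q(t_n-1),\qquad \xi_n=eA(t_{n+1}-2).$$
Let $\mathcal F_n$ be generated by the arrivals up to slot $t_n-2$ and the controls up to slot $t_n$. The pairs $(T_n,\xi_n)$ are i.i.d., and $(T_n,\xi_n)$ is independent of $\mathcal F_n$. In a generic pair $(T,\xi)$, the length $T$ is geometric with mean $1/p$ and independent of $\xi$. By (1),
$$X_{n+1}=\big\langle a\langle a^{T_n-1}X_n\rangle+\xi_n\big\rangle\le aX_n+\xi_n. \tag{5}$$
Thus $X_n$ is a Markov chain that no control affects. We write $\mathbb E_x$ for expectation given $X_0=x$, and $Pf(x)=\mathbb E_x\{f(X_1)\}$.

Within frame $n$ the surcharge is at most $\rho\sum_{k\ge1}a^kX_n\le X_n$. Together with Minkowski's inequality applied to (5), this gives
$$1\le R_n\le T_n,\qquad 0\le C_n\le T_nX_n,\qquad \sup_n\mathbb E\{X_n^2\}<\infty. \tag{6}$$

### A. Renewal Policy (RP)

A *rule* is a causal, possibly randomized, choice of the controls of one frame, with the last control equal to 1. Fix $V>0$. At price $w\ge0$, the value of the frame problem [1, eq. (14)] is
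$$J(x,w)=\inf_{\text{rules}}\mathbb E_x\{VC_0+wR_0\}. \tag{7}$$
Given $\mathcal F_n$, any policy in $\Pi_c$ follows some rule in frame $n$. Hence
$$\mathbb E\{VC_n+wR_n\mid\mathcal F_n\}\ge J(X_n,w). \tag{8}$$
Reconfiguring in every slot gives $C_0=0$. Also, each rule contributes to (7) an affine function of $w$ with slope in $[1,1/p]$. Therefore
$$J(x,0)=0,\qquad 1\le\frac{J(x,w')-J(x,w)}{w'-w}\le\frac1p\quad(w<w'). \tag{9}$$

> **Renewal Policy (RP).** Start from an $\mathcal F_0$-measurable price $U_0\ge0$ of finite variance, for example $U_0=V$. For each $n$:
>
> **Step 1.** Set $u(t_n)=1$.
>
> **Step 2.** In frame $n$, follow an $\epsilon$-optimal rule, meaning that
> $$\mathbb E\{VC_n+U_nR_n\mid\mathcal F_n\}\le J(X_n,U_n)+\epsilon. \tag{10}$$
>
> **Step 3.** Update the price:
> $$U_{n+1}=[U_n+R_n-hT_n]^+. \tag{11}$$

Like [1, Th. 6], we take the rule in Step 2 as given. If it is $\epsilon$-optimal conditionally on $Q(t_n)$ as well, then (10) follows by averaging.

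The rules in (7) have the same information as the competing policies. Our proofs are unchanged if both see only the arrivals up to slot $t-2$. The rules are then mixtures of fixed control sequences, which is the case treated by the dynamic program in [1, Sec. IV-C].

### B. Performance Analysis of RP

*1) From Slots to Frames:* Averages over slots can be computed frame by frame.

*Lemma 3:* Under any policy in $\Pi_c$,
$$\overline S=p\limsup_{H\to\infty}\frac1H\sum_{n<H}\mathbb E\{C_n\},\qquad \overline u=p\limsup_{H\to\infty}\frac1H\sum_{n<H}\mathbb E\{R_n\}.$$

*Proof:* See Appendix A. ■

By (6), it follows that $\overline S^*<\infty$.

*2) Correcting the Lyapunov Function:* Let $\Gamma(x)\ge0$ grow at most linearly. We call $G(x,w)$ a *corrector with weight $\Gamma$* if there is a function $\bar J$ of the price alone such that, for all $x,w,w'\ge0$,
$$J(x,w)+PG(x,w)-G(x,w)=\bar J(w), \tag{12}$$
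$$G(x,0)=0,\qquad |G(x,w')-G(x,w)|\le\tfrac\beta p\,\Gamma(x)\,|w'-w|. \tag{13}$$
Here $P$ acts on $x$, so (12) is the Poisson equation for $J(\cdot,w)$.

*Lemma 4:* Under Assumption 1, the chain $X_n$ has a positive recurrent class $\mathcal Q$ with the following property. For each $q\in\mathcal Q$, the mean number $\tau_q(x)$ of frames needed to reach $q$ from $x$ grows at most linearly, and there is a corrector with weight $\tau_q$. (We take $\tau_q(q)=0$.)

*Proof:* See Appendix B. ■

*3) Analysis of RP:* We compute the one-frame drift of $U_n^2/2+G(X_n,U_n)$. Equation (12) replaces $J(X_n,U_n)$ by $\bar J(U_n)$, which no longer involves the gap and is bounded by weak duality. The price update adds an error that is controlled by (13). The resulting constant is
$$B'(\Gamma)=pb+\beta\kappa, \tag{14}$$
where
$$b=\tfrac12\mathbb E\{(1-h)^2T^2+h^2(T-1)^2\},\qquad \kappa=\limsup_{H\to\infty}\frac1H\sum_{n<H}\mathbb E\{T_n\Gamma(X_{n+1})\}.$$
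It is finite by (6) and the Cauchy–Schwarz inequality.

The constant of [1] is $B=\inf_{q\in\mathcal Q}B_q$, where $N_q$ is the return time to $q$ in frames and
$$B_q=\frac{(1-h)\mathbb E\{T^2\}}2\,\mathbb E\{N_q\}+\frac{(1+h)\mathbb E\{T\}}2\,\mathbb E\{N_q^2-N_q\}. \tag{15}$$

*Theorem 5 (Near-Optimality of RP in $\Pi_c$):* Let Assumption 1 hold, let $p<h$, and let RP satisfy (10). Then:

1) RP is feasible.
2) $\overline S^{\mathsf{RP}}\le\overline S^*+(B'+\epsilon)/V$, where $B'=\inf_{q\in\mathcal Q}B'(\tau_q)$ is finite and independent of $V$ and $\epsilon$.
3) If the threshold is small in the sense of (2), then $B'\le B<\infty$, and so $\overline S^{\mathsf{RP}}\le\overline S^*+(B+\epsilon)/V$.

*Proof:* Parts 1) and 2) are proved in Appendix C, and part 3) in Appendix D. ■

Parts 1) and 3) are the assertions of [1, Th. 6]. For thresholds too coarse for (2), we prove the bound with $B'$ and do not claim that $B'\le B$.

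We measure $N_q$ on the chain $X_n=Q(t_n-1)$, whereas [1] writes $Q(t_n)$. The latter already contains the arrival $A(t_n-1)$, which decides whether $T_n=1$, so it need not be Markov. One could instead keep $Q(t_n)$ and also record whether $A(t_n-1)>0$. Under (2), the visits of that chain to a state are a subsequence of the visits of $X_n$, or of $X_{n+1}$, to a single state. Thinning the visits cannot decrease the mean return time $\mathbb E\{N_q\}$ or the stationary mean waiting time $\mathbb E\{N_q^2-N_q\}/(2\mathbb E\{N_q\})$. It can therefore only increase $B$, and part 3) covers this reading too.

## V. Dynamics Without Rounding

If $\langle z\rangle=z$, no state of $X_n$ is recurrent (see Appendix E), so an argument based on return cycles is unavailable. Appendix C, however, needs only a corrector, and one still exists.

*Theorem 6:* Let $\langle z\rangle=z$ in (1), let $p<h$, and let RP satisfy (10). Then RP is feasible and $\overline S^{\mathsf{RP}}\le\overline S^*+(B''+\epsilon)/V$, for a finite $B''$ independent of $V$ and $\epsilon$.

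*Proof:* See Appendix E. ■

## VI. Related Work

The drift-plus-penalty method and its version for independent renewal frames are due to Neely [2], [3]. For Markovian states, Huang and Neely [4] obtained an $O(1/V)$ gap by summing the drift between returns to a fixed state. This is the argument adapted in [1], and these two papers are the closest to ours. From [4] we take the comparison with the dual function, and the use of a variance estimate to pass between random and fixed horizons. Kim and Lee [5] treat Markovian data through mixing times.

Correcting a Lyapunov function by a solution of the Poisson equation is a standard device in stochastic approximation [6], [7]. It has recently been applied to queues with Markov-modulated input [8], [9], and to mirror descent [10]. The analysis in [10] solves the equation for the subgradient, whose state-dependent part is assumed Lipschitz in the iterate. Here the subgradient is an expected reconfiguration count, which can jump with the price, so we solve the equation for the value $J$ instead.

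The hitting-time estimate in Appendix B is Foster's argument [11], and the formula for $G$ there is the usual one, see [12]. Appendix E uses the backward representation of an affine recursion as a perpetuity. Its estimate (21) is a quantitative relative of the known fact that nondegenerate perpetuities with nonzero multipliers have no atoms, see [13].

## VII. Conclusion and Perspectives

Once the Lyapunov function is corrected for the memory of the optimality gap, feasibility and near-optimality of RP follow from one inequality over one frame. The argument recovers the constant of [1] for small rounding thresholds, and gives a finite constant for any other threshold or none. Like [1, Th. 6], it compares RP only with policies in $\Pi_c$. Guarantees against policies that may skip the forced reconfigurations would require a different frame structure.

## Appendix A: Proof of Lemma 3

Let $Y_n$ be $C_n$ or $R_n$. By (6) and the independence of $T_n$ and $X_n$, we have $\sup_n\mathbb E\{Y_n^2\}<\infty$. Fix $t$, put $H=\lfloor pt\rfloor$, and let $\nu$ be the number of forced slots before $t$. Since $\nu$ is binomial, $\mathbb E|\nu-H|=O(\sqrt t)$.

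The slots up to $t_0$ make a finite expected contribution. Apart from these, the sum over the slots before $t$ differs from $\sum_{n<H}Y_n$ by at most a sum of $|\nu-H|+1$ of the terms $Y_0,\dots,Y_t$. By Cauchy–Schwarz, the expected difference is at most
$$\big(\mathbb E|\nu-H|+1\big)^{1/2}\Big(\sum_{n\le t}\mathbb E\{Y_n^2\}\Big)^{1/2}=O(t^{3/4}).$$
Dividing by $t$ proves the lemma.

## Appendix B: Proof of Lemma 4

Put $x_*=(\mathbb E\xi+1)/\rho$. Fix $i\ge1$ with $\mathbb P\{A(t)=i\}>0$, and let $q_0=\langle ei\rangle$. The event $\{a^{T-1}x_*\le q_\epsilon,\ \xi=ei\}$ has some probability $\gamma>0$, and it sends every $x\le x_*$ to $q_0$. With $c=(\mathbb E\xi+1)/\gamma$, (5) gives
$$\mathbb E_x\big\{(X_1+c)\mathbb 1_{\{X_1\ne q_0\}}\big\}\le ax+\mathbb E\xi+c-c\gamma\mathbb 1_{\{x\le x_*\}}\le x+c-1 .$$
Iterating this inequality shows that the first $n\ge1$ with $X_n=q_0$ has mean at most $x+c$. Hence $q_0$ is positive recurrent. Let $\mathcal Q$ be its class, which is countable. For $q\in\mathcal Q$ we get $\tau_q(x)\le x+c+\tau_q(q_0)$, and the last term is finite.

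Let $\sigma=\min\{n\ge0:X_n=q\}$ and define
$$\bar J(w)=\frac{\mathbb E_q\big\{\sum_{n<N_q}J(X_n,w)\big\}}{\mathbb E\{N_q\}},\qquad G(x,w)=\mathbb E_x\Big\{\sum_{n<\sigma}\big(J(X_n,w)-\bar J(w)\big)\Big\}.$$
The function $\bar J$ is an average of functions satisfying (9), so it satisfies (9) too. Each summand of $G$ therefore vanishes at $w=0$ and has Lipschitz constant $1/p-1=\beta/p$. This gives (13) with $\Gamma=\tau_q$.

For $x\ne q$, (12) follows by conditioning on $X_1$. For $x=q$, it says that the sum of $J-\bar J$ over a return cycle has mean zero, which is the definition of $\bar J$.

## Appendix C: Proof of Theorem 5, Parts 1) and 2)

Let $G$ be any corrector, with weight $\Gamma$.

*Weak duality.* Fix $w\ge0$. Summing (12) along the chain, and using (13) and (6), gives
$$\sum_{n<H}\mathbb E\{J(X_n,w)\}=H\bar J(w)+O(1).$$
By (8) and Lemma 3, every feasible policy in $\Pi_c$ thus satisfies $p\bar J(w)\le V\overline S+wh$. Hence
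$$\bar J(w)-wh/p\le V\overline S^*/p\qquad\text{for all }w\ge0. \tag{16}$$

*One-frame drift.* Now run RP, and put $y_n=R_n-hT_n$. Since $-h(T_n-1)\le y_n\le(1-h)T_n$, we have $|U_{n+1}-U_n|\le T_n$ and $\mathbb E\{y_n^2/2\mid\mathcal F_n\}\le b$. Let
$$\Psi_n=\tfrac12U_n^2+G(X_n,U_n).$$
By (11) and (13),
$$\Psi_{n+1}\le\tfrac12U_n^2+U_ny_n+\tfrac12y_n^2+G(X_{n+1},U_n)+\tfrac\beta pT_n\Gamma(X_{n+1}).$$
Write $\eta_n=b+\epsilon+\frac\beta p\mathbb E\{T_n\Gamma(X_{n+1})\mid\mathcal F_n\}$. Applying (10), then (12), then (16), we obtain
$$\begin{aligned}\mathbb E\{\Psi_{n+1}-\Psi_n+VC_n\mid\mathcal F_n\}&\le\eta_n+(J+PG-G)(X_n,U_n)-U_nh/p\\&=\eta_n+\bar J(U_n)-U_nh/p\\&\le\eta_n+V\overline S^*/p .\end{aligned}\tag{17}$$
All terms are integrable, by (6), (13) and $U_n\le U_0+T_0+\dots+T_{n-1}$.

*Summation.* By (13), $\Psi_H\ge U_H^2/4-(\beta/p)^2\Gamma(X_H)^2$, and the last term has bounded mean. Summing (17) over $n<H$ therefore gives
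$$\tfrac14\mathbb E\{U_H^2\}+V\sum_{n<H}\mathbb E\{C_n\}\le\frac Hp\big(V\overline S^*+B'(\Gamma)+p\epsilon\big)+o(H). \tag{18}$$
Dropping the first term and using Lemma 3 yields $\overline S^{\mathsf{RP}}\le\overline S^*+(B'(\Gamma)+\epsilon)/V$. Taking $\Gamma=\tau_q$ from Lemma 4, and the infimum over $q$, proves part 2).

Dropping the second term yields $\mathbb E\{U_H\}=O(\sqrt H)$. By (11), $\sum_{n<H}(R_n-hT_n)\le U_H$. Hence $\sum_{n<H}\mathbb E\{R_n\}\le Hh/p+O(\sqrt H)$, and Lemma 3 proves part 1).

## Appendix D: Proof of Theorem 5, Part 3)

Fix $q\in\mathcal Q$, and write $N=N_q$, $m=\mathbb E\{N\}$ and $K=\mathbb E\{N^2-N\}$. We show that $B'(\tau_q)\le B_q<\infty$.

Under (2), every state in $\mathcal Q$ is at least $e$, and the outer rounding in (5) never acts. Given $X_n\in\mathcal Q$ and $\xi_n$, distinct values of $T_n$ lead to distinct states, except for the values that round $a^{T_n-1}X_n$ to zero. These all exceed $\ell$. So each step lands on $q$ with probability at most $\max(p,\beta^\ell)=p$. Thus $N$ stochastically dominates $T$, and
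$$m\ge1/p,\qquad K\ge2\beta/p^2. \tag{19}$$

We use the ergodic theorem for a positive recurrent class [14, Secs. 1.7 and 1.10]: for bounded $f$,
$$\frac1H\sum_{n<H}\mathbb E\{f(X_n)\}\longrightarrow\frac1m\,\mathbb E_q\Big\{\sum_{n<N}f(X_n)\Big\}.$$
By (6) and truncation, this holds with a finite limit for nonnegative $f$ of linear growth. Apply it to $f=\tau_q$ and to $f(x)=\mathbb E_x\{T_0\tau_q(X_1)\}$. Within a cycle, the Markov property lets us replace $\tau_q(X_n)$ by $N-n$ for $0<n\le N$. The first choice of $f$ gives a cycle sum of $K/2$, so $K$ and $B_q$ are finite. The second gives
$$\kappa=\frac1m\mathbb E_q\Big\{\sum_{n<N}T_n(N-1-n)\Big\}\le\frac1m\mathbb E_q\Big\{(N-1)\sum_{n<N}T_n\Big\}.$$

Write $\sum_{n<N}T_n=N/p+W$. The terms $(T_n-1/p)\mathbb 1_{\{n<N\}}$ of $W$ are orthogonal, so $\mathbb E\{W^2\}=m\beta/p^2$. Since $\mathbb E\{(N-1)^2\}\le K$, Cauchy–Schwarz and (19) give
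$$\kappa\le\frac1p\Big(\frac Km+\sqrt{\frac{\beta K}m}\Big)\le\frac1p\big(pK+\sqrt{p\beta K}\big)\le2K .$$
As $4p\beta\le1$, it follows that $\beta\kappa\le K/(2p)$. Finally, $\mathbb E\{(T-1)^2\}=\beta(1+\beta)/p^2\le K$, so
$$B'(\tau_q)=pb+\beta\kappa\le\frac{(1-h)\mathbb E\{T^2\}}2\,m+\frac{hK}{2p}+\frac K{2p}=B_q .$$

## Appendix E: Proof of Theorem 6

Relations (5)–(9), Lemma 3 and Appendix C do not use Assumption 1. It is therefore enough to construct a corrector whose weight is independent of $V$. Let $X_k^x$ be the chain started at $x$, with all copies driven by the same arrivals. We take
$$G(x,w)=\sum_{k\ge0}\mathbb E\{J(X_k^x,w)-J(X_k^0,w)\}. \tag{20}$$

*A threshold rarely separates two copies.* We claim that, for some $\Gamma$ of logarithmic growth,
$$\sum_{k\ge0}\mathbb P\{X_k^0\le\theta\le X_k^x\}\le\Gamma(x)\qquad\text{for all }x,\theta\ge0. \tag{21}$$
Put $D_k=a^{T_0+\dots+T_{k-1}}$ and $Z_k=\sum_{i<k}D_i\xi_i$. Reversing the order of the first $k$ frames shows that $(X_k^0,X_k^x)$ has the law of $(Z_k,Z_k+D_kx)$. The limit $Z=\lim_kZ_k$ has finite mean. It satisfies $Z=Z_k+D_kZ^{(k)}$, where $Z^{(k)}$ is a copy of $Z$ independent of $(Z_k,D_k)$.

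The case $k=1$ shows that $Z$ is not constant, because $T_0$ is nonconstant and independent of $(\xi_0,Z^{(1)})$, and $Z^{(1)}>0$. Choose $z_1<z_2$ in the support of $Z$, and put $d=(z_2-z_1)/4$ and $\bar z=z_2+d$. Any $v\ge0$ is at distance at least $d$ from the $d$-neighborhood of one of these two points. Hence there is $\gamma>0$ with
$$\mathbb P\{d\le|Z-v|\le\bar z+v\}\ge\gamma\qquad\text{for all }v\ge0 .$$
On the event $E_k=\{Z_k\le\theta\le Z_k+D_kx\}$, we have $Z-\theta=D_k(Z^{(k)}-v)$ with $v=(\theta-Z_k)/D_k\in[0,x]$. Conditioning on $(Z_k,D_k)$ gives
$$\gamma\,\mathbb P\{E_k\}\le\mathbb P\{dD_k\le|Z-\theta|\le(\bar z+x)D_k\}.$$
Since $D_{k+1}\le aD_k$, the event on the right occurs for at most $1+\log_{1/a}((\bar z+x)/d)$ indices $k$. This number, divided by $\gamma$, serves as $\Gamma(x)$ in (21). Taking $x=\theta=q$ also shows that every state $q$ is transient.

*The Lipschitz bound.* Without rounding, the surcharge of any rule is proportional to $x$. Hence $J(x,w)=xJ(1,w/x)$ for $x>0$, and $J(0,w)=w$. Fix $w<w'$ and let
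$$f(x)=\frac{J(x,w')-J(x,w)}{w'-w}.$$
For $x>0$ this is the slope of the concave function $J(1,\cdot)$ over $[w/x,w'/x]$, and $f(0)=1$. So $f$ is nondecreasing, with values in $[1,1/p]$. With $\theta_s=\inf\{z:f(z)>s\}$,
$$0\le f(X_k^x)-f(X_k^0)\le\int_1^{1/p}\mathbb 1_{\{X_k^0\le\theta_s\le X_k^x\}}\,ds .$$
By (21), the expectations of these differences sum to at most $(\beta/p)\Gamma(x)$. Since $J(\cdot,0)=0$, the series (20) converges and satisfies (13).

*The Poisson equation.* The function $PG$ is finite by (13), and the series for $G-PG$ telescopes:
$$G(x,w)-PG(x,w)=J(x,w)-\lim_{k\to\infty}\mathbb E\{J(X_k^x,w)\}.$$
The limit does not depend on $x$, because the terms of (20) tend to zero. Calling it $\bar J(w)$ gives (12). Appendix C now proves the theorem with $B''=B'(\Gamma)$.
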